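# The Exact Power Envelope for Functional Linear Models beyond the $\sqrt n$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ curves and polynomially decaying eigenvalues, functional principal components of order much larger than $\sqrt n$ cannot be estimated. Lin and Lin (2021) proposed using them anyway to test nullity of the slope operator. We determine exactly how much power they can deliver in the Gaussian function-on-function model. For local alternatives of arbitrary rank, carried by a band of components of order between $\sqrt n$ and $n$, we find the limiting power of the best test that does not know the eigenfunctions. It is a normal shift curve with squared shift $-\frac12\log\det(I-\mathcal A^\top\mathcal A)$, where $\mathcal A$ is built from the slope and two Cauchy kernels. Consistent testing becomes possible when $\|\mathcal A\|$ reaches one. In particular, the detection threshold for a correlation between the $j$th predictor score and the $k$th response score is $(\pi/n)\sqrt{2jk/(\alpha_1\alpha_2)}$, where $\alpha_1,\alpha_2$ are the eigenvalue decay exponents. A polynomial-time scan of the empirical components comes arbitrarily close to this threshold without knowing $j$, $k$ or the eigenvalues.

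## 1 Introduction

Principal components underlie much of functional data analysis. Ramsay and Silverman (2005) introduce the subject, Hsing and Eubank (2015) develop its mathematical basis, and Horváth and Kokoszka (2012) concentrate on inference.

The function-on-function linear model relates centered random elements $X$ and $Y$ of two separable Hilbert spaces through
$$Y=\beta(X)+Z,\tag{1}$$
where $\beta$ is a Hilbert–Schmidt operator and $Z$ is independent of $X$. Given $n$ independent copies of $(X,Y)$, we consider
$$\mathrm H_0:\beta=0\qquad\text{versus}\qquad\mathrm H_a:\beta\ne0.\tag{2}$$
For a scalar response, Cardot et al. (2003) introduced tests based on the leading empirical principal components, and Hilgert et al. (2013) and Lei (2014) obtained adaptive minimax rates. Kokoszka et al. (2008) treated functional responses. The limits of the leading-component approach are well understood. Under polynomial eigenvalue decay, the squared error in estimating the $j$th eigenfunction is at least of order $\min(1,j^2/n)$ (Wahl, 2022; see Jirak and Wahl, 2023, for upper bounds).

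Lin and Lin (2021) argued that this $\sqrt n$ barrier concerns estimation and need not restrict testing. Their statistic is a maximum over all $n^2$ pairs of empirical components of $X$ and $Y$, and they suggested that it can gain power when the signal lies on high-order components. Their power theorem, however, requires signal among fewer than $n^{1/8}$ leading components. This leaves open what any test can extract from components that cannot be estimated.

We answer this question for Gaussian data. First, we obtain the exact asymptotic power envelope for slopes carried by components of order $J$, where $\sqrt n\ll J\ll n$. No rank, sparsity or smoothness condition is placed on the slope within this band. One determinant formula covers isolated coefficients, diffuse signals of growing rank, and everything between them.

Second, the formula shows that the barrier does affect testing, and gives its exact cost. A correlation between the $j$th and $k$th population scores is detectable at the scale $n^{-1/2}$ when the eigenfunctions are known. When they are unknown, there is a phase transition at
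$$r_{jk}=\frac\pi n\sqrt{\frac{2jk}{\alpha_1\alpha_2}}.\tag{3}$$
This exceeds $n^{-1/2}$ by a diverging factor. It still tends to zero, so the inconsistent components are useful. We also give a computable test that approaches (3) adaptively.

The closest results are finite-dimensional. Following Baik et al. (2005), log-determinant power envelopes were derived for spiked models by Onatski et al. (2014) and Johnstone and Onatski (2020). Thresholds for two data sets appear in Bao et al. (2019), Mergny and Zdeborová (2025), Li (2025) and Du et al. (2026). These works have bounded rank and proportional dimensions, and either isotropic noise or an invariance that removes the covariances. Zhang and Mondelli (2024) treat a rank-one signal with known anisotropic noise covariances. In our problem the alternative is tied to two unknown eigenbases, about which the data give partial information.

The Cauchy shape of that partial information is familiar for deformed Wigner matrices (Allez and Bouchaud, 2014; Benigni, 2020) and is suggested by the overlap formula of Ledoit and Péché (2011). We prove the version we need by resolvent methods, as in Knowles and Yin (2017) and Fan et al. (2026). The main difficulty is to show that the data contain nothing more that a test could use. We prove that the posterior of the eigenbasis is nearly invariant under rotations within short blocks of empirical components. A sharp sub-Gaussian inequality for Haar matrices then handles arbitrary rank. The conditioned second moment method follows Perry et al. (2018), and the passage from second moments to exact power follows Janson (1995) and Banerjee and Ma (2018).

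Section 2 formulates the problem and describes the adaptive test. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Methodology

Let $(X,Y)$ be centered, jointly Gaussian and fully observed. Write its marginal covariance operators as $\sum_j\lambda_j\phi_j\otimes\phi_j$ and $\sum_k\rho_k\psi_k\otimes\psi_k$, with infinitely many positive, nonincreasing eigenvalues. Put
$$\theta_{jk}=\operatorname{corr}(\langle X,\phi_j\rangle,\langle Y,\psi_k\rangle),\qquad\Theta=(\theta_{jk}).$$
Then $\beta=\sum(\rho_k/\lambda_j)^{1/2}\theta_{jk}\,\phi_j\otimes\psi_k$, so (2) is a test of $\Theta=0$. For a level $\varrho\in(0,1)$, define the *power envelope*
$$\mathrm{POWER}_n(\Theta)=\sup\Big\{\inf_{\phi,\psi}\mathbb E_{\Theta,\phi,\psi}\chi\ :\ \chi\text{ a test with }\sup_{\phi,\psi}\mathbb E_{0,\phi,\psi}\chi\le\varrho\Big\},$$
where $\phi,\psi$ range over all orthonormal bases. A test may use $\Theta$ and both eigenvalue sequences. Only the eigenfunctions are unknown.

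Let $(\hat\lambda_k,e_k)_{k\le n}$ be the ordered eigenpairs of the Gram matrix $(\langle X_i,X_{i'}\rangle/n)$, with random signs. Thus $e_k$ is the normalized vector of $k$th empirical scores. Define $e'_l$ from $Y$ in the same way. The correlations $R_{kl}=e_k^\top e'_l$ form an observable $n\times n$ orthogonal matrix $R$.

Let $\xi_j,\zeta_k\in\mathbb R^n$ be the unobserved vectors of standardized population scores of $X$ and $Y$. Set
$$U_{jk}=\xi_j^\top e_k/\sqrt n,\qquad V_{kl}=\zeta_k^\top e'_l/\sqrt n,\qquad\Gamma=\sqrt n\,\Theta(I-\Theta^\top\Theta)^{-1},\qquad S=U^\top\Gamma V.$$

**Proposition 2.1.** *Let $\Theta$ have finitely many nonzero entries and operator norm below one. Given $(U,V)$, the matrix $R$ has density*
$$\ell_S(R)=\exp\{\sqrt n\langle S,R\rangle-f(S)\}$$
*with respect to Haar measure, where $f(S)$ normalizes the density. If $\|\Theta\|_F\to0$, the law of $(U,V)$ is within $o(1)$ in total variation of its null law, under which $U$ and $V$ are independent.*

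We will see that one coefficient of $\Theta$ produces a rank-one matrix $S$ spread over many rows and columns, with a Cauchy profile in each direction. This suggests the following test.

Fix a small $\varepsilon>0$ and let $L=\log n$. Consider integers $k_0$ and $h\in[L^5,n/L]$ for which the window $\{k:|k-k_0|\le h/\varepsilon\}$ lies in $[1,n]$. On this window, let $P$ be diagonal with entries proportional to $\{h^2+(k-k_0)^2\}^{-1}$, scaled so that $\|P\|_F=1-\varepsilon$. For two such matrices $P_1,P_2$, let $T$ be the corresponding submatrix of $\sqrt nR$, and put
$$\mathcal H_t(T)=\begin{pmatrix}P_1^{-1}+(\operatorname{tr}P_2+t)I&-T\\-T^\top&P_2^{-1}+(\operatorname{tr}P_1+t)I\end{pmatrix}.$$
The *scan test* rejects if, for some pair of windows, $\mathcal H_t(T)$ has a negative eigenvalue at $t=\varepsilon^2\min(h_1,h_2)^{1/2}$. This weighting is related to the preprocessing of Zhang and Mondelli (2024).

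## 3 Theory

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\Phi$ for the standard normal distribution function. The relation $\lesssim$ hides a constant, and $\lessapprox$ hides a fixed power of $L$. An event holds *with high probability* (w.h.p.) if its complement has probability smaller than every power of $1/n$. The index $s=1$ refers to $X$ and $s=2$ to $Y$. The matrix $\Theta$ depends on $n$.

**Assumption 3.1 (Eigenvalues).** For constants $c_s>0$ and $\alpha_s>1$,
$$\lambda_j=c_1j^{-\alpha_1}\{1+O(1/j)\},\qquad\rho_k=c_2k^{-\alpha_2}\{1+O(1/k)\}.$$

Brownian motion and the Brownian bridge satisfy this with exponent 2.

**Assumption 3.2 (High-order signal).** For a fixed $D\ge1$, $\Theta$ is supported on $[J_1,DJ_1]\times[J_2,DJ_2]$. The ratios $J_s/\sqrt n$ and $n/J_s$ grow faster than every power of $L$.

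The orders $J_1$ and $J_2$ need not be comparable. Define widths and kernels by
$$w_s(j)=\frac{\pi j^2}{\alpha_s^2n},\qquad\mathcal K_s(j,j')=\frac1\pi\,\frac{w_s(j)+w_s(j')}{\{w_s(j)+w_s(j')\}^2+(j-j')^2}.$$
Let $\mathcal A$ be the matrix, with rows and columns indexed by ordered pairs,
$$\mathcal A_{(j,j'),(k,k')}=n\,\mathcal K_1(j,j')^{1/2}\,\theta_{jk}\theta_{j'k'}\,\mathcal K_2(k,k')^{1/2}.$$

**Assumption 3.3 (Local alternatives).** $\|\mathcal A\|_F=O(1)$.

This fixes the scale of the signal. Every limiting power from $\varrho$ to $1$ occurs at this scale.

We first describe the empirical components of $X$, dropping the index $s$. The same statements hold for $Y$. Put $w=J^2/n$, $m=\lceil L^{10}\rceil$ and
$$\lambda(t)=ct^{-\alpha},\qquad\omega_t=\lambda(t)\Big(1+\frac{\mathrm i\pi t}{\alpha n}\Big),\qquad q(j,t)=\frac{\lambda(t)^2}{n|\lambda_j-\omega_t|^2}.$$
For $j,t\asymp J$ we have $q(j,t)\asymp w/\{w^2+(j-t)^2\}$. When $|j-t|=o(J)$, $q(j,t)$ is asymptotic to the Cauchy density at $t$ with center $j$ and scale $w(j)$. The *truncated model* is obtained by deleting the population components of order above $8DJ_s$ from $X$ and $Y$.

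**Proposition 3.4 (Local Cauchy law).** *Suppose Assumptions 3.1 and 3.2 hold, in the full or the truncated model. Let $t_B$ run through a grid of mesh $m$ in $[J/2,2DJ]$. There are consecutive blocks $B$ of indices, ordered like the $t_B$ and determined by the empirical eigenvalues, such that for each deterministic $a$ supported on $[1,8DJ]$, w.h.p. and uniformly in $B$,*
$$|B|=(1+o(1))m,\qquad\sum_{k\in B}(a^\top U)_k^2=(1+o(1))\,m\sum_ja_j^2q(j,t_B).\tag{4}$$
*If $a$ is supported on $[J,DJ]$, then w.h.p. every $k$ outside these blocks satisfies*
$$(a^\top U)_k^2\lesssim m|a|^2/n.\tag{5}$$
*The error bounds and failure probabilities do not depend on $a$.*

Thus the $j$th population component is spread over about $j^2/n$ empirical components. Our main result gives the consequence for testing.

**Theorem 3.5 (Exact power envelope).** *Under Assumptions 3.1–3.3,*
$$\mathrm{POWER}_n(\Theta)=\Phi\{\Phi^{-1}(\varrho)+\sigma_n\}+o(1),\qquad\sigma_n^2=\begin{cases}-\frac12\log\det(I-\mathcal A^\top\mathcal A),&\|\mathcal A\|<1,\\ \infty,&\|\mathcal A\|\ge1.\end{cases}$$
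*In particular, the envelope tends to one if and only if $\liminf\|\mathcal A\|\ge1$. It is attained asymptotically by tests that use only $R$ and the empirical eigenvalues.*

Two extreme cases show the range of the formula.

**Corollary 3.6.** *Suppose Assumptions 3.1 and 3.2 hold.*

1. *If $\theta_{jk}=r>0$ is the only nonzero entry and $r=O(r_{jk})$, then $\sigma_n^2=-\frac12\log(1-r^4/r_{jk}^4)$ for $r<r_{jk}$. The envelope tends to one if and only if $\liminf r/r_{jk}\ge1$.*
2. *Let $\alpha_1=\alpha_2=\alpha$, let $\theta_{jj}=r$ for $J\le j\le2J$, and let all other entries vanish. If $n^3r^4/J=O(1)$, then $\sigma_n^2=\alpha^2n^3r^4/(16\pi^2J)+o(1)$.*

*Remark 1.* Under the assumptions of Theorem 3.5, $\max_{k,l}|S_{kl}|$ is smaller than every power of $1/L$ with probability tending to one; see Section S4. So the signal in each entry of $\sqrt nR$ vanishes, even when consistent testing is possible. The optimal tests pool many entries, whereas a max statistic examines them one at a time.

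The tests attaining the envelope depend on $\Theta$. For a single coefficient, that knowledge is not needed to approach the threshold.

**Theorem 3.7 (Adaptation).** *There is an absolute constant $c_*$ such that, for every sufficiently small fixed $\varepsilon$, the scan test has size tending to zero. In the setting of Corollary 3.6(1), its power tends to one whenever $r\ge(1+c_*\varepsilon)r_{jk}$.*

## 4 Concluding Remarks

Empirical components beyond $\sqrt n$ are useful for testing, as Lin and Lin (2021) anticipated. What is lost at the barrier is resolution: population components less than about $j^2/n$ apart become mixed. Theorem 3.5 gives the exact effect on power.

Our proofs use Gaussianity, and they treat one band of components for each variable. They do not cover the boundary orders $J\asymp\sqrt n$ and $J\asymp n$. The envelope is a benchmark, and we have proved adaptive, computable attainment only for the threshold of a single coefficient.

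## Supplementary Material

### S1 Proof of Proposition 2.1

In the truncated model, complete the frames $(e_k)$ and $(e'_l)$ uniformly at random. Under the null, rotation invariance makes the two frames Haar distributed, and the frames, $U$ and $V$ are independent. The Gaussian likelihood ratio of the scores is a function of $(U,V)$ multiplied by
$$\exp\Big(n^{-1/2}\sum\Gamma_{jk}\xi_j^\top\zeta_k\Big)=\exp(\sqrt n\langle S,R\rangle).$$
This gives the conditional density.

Let $r_a$ be the singular values of $\Theta$, with canonical score vectors $u_a,v_a\in\mathbb R^n$. By Mehler's formula, the likelihood ratio is $\sum_d(\prod_ar_a^{d_a})K_d(u,v)$, where $K_d$ is the reproducing kernel of the Hermite polynomials of multidegree $d$. The density of $(U,V)$ is obtained by averaging over a common rotation of the $v_a$. This replaces $K_d$ by the kernel of the invariant subspace.

Orthogonal invariants are polynomials in the products $u_a^\top u_b$. Counting dimensions bounds the null second moment of this density by $\prod_{a\le b}(1-r_a^2r_b^2)^{-1}$, which tends to one. ∎

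### S2 Proof of Proposition 3.4

Rescale so that $\lambda(J)=1$, and put $\gamma=J/n$. Sums over $i$ run over the components in the model, so the Gram matrix is $K=n^{-1}\sum\lambda_i\xi_i\xi_i^\top$. For $z=E+\mathrm i\eta$ with $\eta\ge n^{-\alpha-2}$ and $|z|\le n^{\alpha+2}$, define
$$G=(K-z)^{-1},\qquad\mathfrak m=n^{-1}\operatorname{tr}G,\qquad\omega=-1/\mathfrak m,\qquad g_{ij}=n^{-1}\xi_i^\top G\xi_j,$$
$$N=n\eta\operatorname{Im}\mathfrak m=\frac{n\eta\operatorname{Im}\omega}{|\omega|^2},\qquad\iota_i=\operatorname{Im}\frac1{\lambda_i-\omega}=\frac{\operatorname{Im}\mathfrak m}{|1+\lambda_i\mathfrak m|^2}.$$
The Cauchy–Schwarz inequality gives $\operatorname{Im}\omega\ge\eta$.

**Step 1: a resolvent estimate.** Let $a$ have at most $n$ nonzero entries. We claim that w.h.p., for all $z$ with $N\ge L^8$,
$$\Big|a^\top ga-\sum_i\frac{a_i^2}{\lambda_i-\omega}\Big|\lesssim L^{-1}\sum_ia_i^2\iota_i.\tag{S.1}$$

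Fix $z$ and work on the event $N\ge L^8/2$. A superscript $(i)$ denotes removal of $\xi_i$ from $K$. Put $\mathfrak q_i=n^{-1}\xi_i^\top G^{(i)}\xi_i$. We have $|\mathfrak m-\mathfrak m^{(i)}|\le1/(n\eta)$ and $\|G^{(i)}\|_F^2=n\operatorname{Im}\mathfrak m^{(i)}/\eta$. The Hanson–Wright inequality therefore gives $|\mathfrak q_i-\mathfrak m|\lesssim L^2N^{-1/2}\operatorname{Im}\mathfrak m$ w.h.p. Since $g_{ii}=\mathfrak q_i/(1+\lambda_i\mathfrak q_i)$,
$$|g_{ii}-(\lambda_i-\omega)^{-1}|\lesssim L^2N^{-1/2}\iota_i.$$
The same estimate holds after removing another index.

For $i\ne j$, write $g_{ij}=(1+\lambda_i\mathfrak q_i)^{-1}n^{-1}\xi_i^\top G^{(i)}\xi_j$. The bilinear form is conditionally Gaussian with variance $\operatorname{Im}g^{(i)}_{jj}/(n\eta)$. Hence $|g_{ij}|\lesssim LN^{-1/2}(\iota_i\iota_j)^{1/2}$ w.h.p.

Changing the signs of the $\xi_i$ leaves $K$ unchanged. So $\sum_{i\ne j}a_ia_jg_{ij}$ is conditionally a Rademacher chaos, and is w.h.p. $\lesssim L^3N^{-1/2}\sum a_i^2\iota_i$. This proves (S.1) at a fixed $z$. The functions $\mathfrak m$, $a^\top ga$ and $\sum a_i^2/(\lambda_i-\omega)$ map the upper half-plane to itself, so they contract the hyperbolic metric. A net of polynomial size gives uniformity in $z$.

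**Step 2: locating $\omega$.** Define
$$F(\omega)=\frac1n\sum_i\frac{\lambda_i}{\lambda_i-\omega},\qquad\Psi(\omega)=\omega\{1-F(\omega)\},\qquad\mathcal R=[\lambda(4DJ),\lambda(J/4)]+\mathrm i(0,2].$$
Let $\omega=\lambda(t)+\mathrm iv\in\mathcal R$ with $v\ge n^{-1/2}\gg1/J$. For $i\asymp J$ we have $\lambda_i=\lambda(i)+O(1/J)$, and the density of the $\lambda_i$ at $\lambda(t)$ is $t/\{\alpha\lambda(t)\}$. Comparing sums with integrals gives
$$\begin{gathered}|F(\omega)|\lesssim\gamma L,\qquad\operatorname{Im}F(\omega)\lesssim\gamma,\\ \operatorname{Im}\{\omega F(\omega)\}=\frac vn\sum_i\frac{\lambda_i^2}{|\lambda_i-\omega|^2}=(1+o(1))\operatorname{Im}\omega_t\quad\text{if }v=o(1),\\ \Psi'(\omega)=1-\frac1n\sum_i\frac{\lambda_i^2}{(\lambda_i-\omega)^2}=1+O\Big(\gamma L+\frac1{nv^2}\Big).\end{gathered}\tag{S.2}$$
The last estimate uses one integration by parts.

Suppose $N\ge L^8$ and $\omega\in\mathcal R$. Then $n(\operatorname{Im}\omega)^2\gtrsim N$, so (S.2) applies. In the identity $1-z/\omega=n^{-1}\sum\lambda_ig_{ii}$, use (S.1) for each $i$ up to a large fixed power of $n$. The remaining terms, here and in $F$, total $O(n^{-3})$ w.h.p. We obtain
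$$z=\Psi(\omega)+o(\gamma),\qquad|z-\omega|\lesssim\gamma L,\qquad\operatorname{Im}\omega\gtrsim\gamma.\tag{S.3}$$
The last bound follows by taking imaginary parts if $\eta\le\gamma$, and from $\operatorname{Im}\omega\ge\eta$ otherwise.

Now take $E\in[\lambda(3DJ),\lambda(J/3)]$. At $\eta=1$, w.h.p.,
$$|1+z\mathfrak m|\lesssim n^{-1}\sum_k\min(\hat\lambda_k,1)\le n^{-1}\Big(J+\sum_{i>J}\lambda_i|\xi_i|^2/n\Big)\lesssim\gamma.$$
Thus $\omega=z+o(1)$, and both suppositions hold. Decrease $\eta$ to $\eta_0=L^9/J$. As long as the suppositions hold, (S.3) keeps $\omega$ in the interior of $\mathcal R$ and gives $N\gtrsim n\eta\gamma\ge L^9$. By continuity they hold throughout.

**Step 3: the blocks.** Put $E(t)=\operatorname{Re}\Psi(\omega_t)$. By (S.2),
$$\Psi(\omega_t)=E(t)+o(\gamma),\qquad E(t)=\lambda(t)+O(\gamma L),\qquad E'(t)=(1+o(1))\lambda'(t).$$
Let $\mathcal I_B=E([t_B,t_B+m))$ and $B=\{k:\hat\lambda_k\in\mathcal I_B\}$. Then $\eta_0\ll|\mathcal I_B|\ll\gamma$. Since $\Psi'=1+o(1)$ on the convex part of $\mathcal R$ where $\operatorname{Im}\omega\gtrsim\gamma$, (S.3) gives
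$$\omega=\omega_{t_B}+o(\gamma)\qquad\text{for }z\in\overline{\mathcal I_B}+\mathrm i[\eta_0,|\mathcal I_B|].$$

If the Poisson integral of a positive measure is $(1+o(1))d_0$ on this rectangle, then the measure of $\mathcal I_B$ is $(1+o(1))d_0|\mathcal I_B|$. Indeed, integrate at height $\eta_0$. A dyadic decomposition around the endpoints bounds the smoothing error by $O\{d_0\eta_0\log(|\mathcal I_B|/\eta_0)\}$.

Apply this to $\sum_k\delta_{\hat\lambda_k}$ and $\sum_k(a^\top U)_k^2\delta_{\hat\lambda_k}$, whose Stieltjes transforms are $n\mathfrak m$ and $a^\top ga$. Since $|\lambda'(t)|\operatorname{Im}\omega_t=\pi\lambda(t)^2/n$, this gives (4).

**Step 4: the other indices.** Let $k$ lie outside the blocks. Take $z=\hat\lambda_k+\mathrm i\eta$ with the smallest admissible $\eta$ for which $N\ge L^8$. It exists w.h.p., because $\|K\|\lesssim n^\alpha$ and $N\ge n/2$ when $\eta\ge\|K\|$.

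If $\omega$ were within a small constant of some $\lambda_j$ with $j\in[J,DJ]$, then (S.3) would place $k$ in a block. Hence $|\lambda_j-\omega|\gtrsim\max(1,|\omega|)$ for these $j$, and
$$(a^\top U)_k^2\le\eta\operatorname{Im}(a^\top ga)\lesssim\frac{|a|^2\eta\operatorname{Im}\omega}{\max(1,|\omega|)^2}.$$
Either $N=L^8$ or $\eta=n^{-\alpha-2}$. Both cases give (5). ∎

### S3 Integrals over the orthogonal group

Write $\mathcal Z_d(M)=\mathbb E\exp\langle M,H\rangle$ for $H$ Haar distributed on $\mathbb O(d)$. Thus $f(S)=\log\mathcal Z_n(\sqrt nS)$.

**Lemma S1.**

(a) *For all $d$ and $M$, $\mathcal Z_d(M)\le\exp\{\|M\|_F^2/(2d)\}$.*

(b) *There are numbers $|b_p|\le(9/n)^{p-1}$ such that, if $\|S\|_F^2=o(n)$,*
$$f(S)=\tfrac12\|S\|_F^2+\sum_{p\ge2}b_p\operatorname{tr}(S^\top S)^p+o(1).$$

*Proof.* (a) Put $A=M^\top M$. We use the following facts about zonal polynomials $\mathcal C_\kappa$ (Muirhead, 1982, Chapter 7; Macdonald, 1995, Chapter VI).

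- $\mathcal C_\kappa(I_d)=c_\kappa(d/2)_\kappa$, where $c_\kappa>0$ does not depend on $d$ and $(\cdot)_\kappa$ is the generalized Pochhammer symbol.
- $(\operatorname{tr}A)^k=\sum_{\kappa\vdash k}\mathcal C_\kappa(A)$.
- $(\operatorname{tr}A)\,\mathcal C_\mu=\sum_ig_i\mathcal C_{\mu+e_i}$, with coefficients $g_i\ge0$ that do not depend on $d$.
- $\mathcal Z_d(M)=\sum_k\Sigma_k/(4^kk!)$, where $\Sigma_k=\sum_{\kappa\vdash k}c_\kappa\Omega_\kappa$ and $\Omega_\kappa=\mathcal C_\kappa(A)/\mathcal C_\kappa(I_d)$. We set $\Omega_\kappa=0$ if $\kappa$ has more than $d$ parts.

The third fact can be written
$$(\operatorname{tr}A)\,\Omega_\mu=\sum_ip_i\,(d+2\mu_i-i+1)\,\Omega_{\mu+e_i},\qquad p_i=\frac{g_ic_{\mu+e_i}}{2c_\mu}.$$
Taking $A=I_d$ for all large $d$ shows that $\sum p_i=1$ and $\sum p_i(2\mu_i-i+1)=0$.

For positive definite $A$, $\Omega_\kappa$ is the Haar average of $\prod_i\Delta_i(HAH^\top)^{\kappa_i-\kappa_{i+1}}$, where $\Delta_i$ are the leading principal minors. This average is convex in $\kappa\in\mathbb R^d$, and it is symmetric in the variables $\kappa_i-i/2$ (Faraut and Korányi, 1994, Chapters XI and XIV). It is therefore Schur convex in these variables, an observation used by Sra (2016) and McSwiggen and Novak (2022). So $\Omega_{\mu+e_i}$ is nonincreasing in $i$. Singular $A$ follow by continuity.

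Since $2\mu_i-i+1$ also decreases in $i$, Chebyshev's association inequality gives $(\operatorname{tr}A)\Omega_\mu\ge d\sum_ip_i\Omega_{\mu+e_i}$. By the second fact, the coefficients $g_i$ leading to a given partition sum to one. Multiplying by $c_\mu$ and summing over $\mu\vdash k$ thus yields $\Sigma_{k+1}\le(2\operatorname{tr}A/d)\Sigma_k$. This proves (a).

(b) We may take $M=\sqrt nS=\operatorname{diag}(s_1,M')$, with nonnegative diagonal entries $s_i$ and $\|M\|_F=o(n)$. Let $x=H_{11}$. The complementary minor of $H$ has the law of $H'\{I-(1+x)vv^\top\}$, where $H'$ is Haar on $\mathbb O(n-1)$, $v$ is a uniform unit vector, and $x,H',v$ are independent. Under the tilt $e^{\langle M,H\rangle}$, the density of $x$ is therefore proportional to $(1-x^2)^{(n-3)/2}e^{s_1x}\vartheta(x)$, where
$$\vartheta(x)=\mathbb E\exp\{\langle M',H'\rangle-(1+x)v^\top M'H'v\}.$$
Replacing $H'$ by $H'(I-2vv^\top)$ shows that $\vartheta$ is even. As it is a Laplace transform, $\vartheta(x)=\sum a_kx^{2k}$ with $a_k\ge0$.

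By Jensen's inequality we may replace $v$ by a $N(0,I/(n-1))$ vector to obtain
$$\mathbb E_v\,e^{2v^\top M'H'v}\le\exp\Big\{\frac{2\langle M',H'\rangle}{n-1}+o(1)\Big\}.$$
Another application of Jensen's inequality, followed by (a), gives
$$\frac{\vartheta(-3)}{\vartheta(-1)}\le(1+o(1))\Big\{\frac{\mathcal Z_{n-1}(2M')}{\mathcal Z_{n-1}(M')}\Big\}^{2/(n-1)}\le2.$$
Hence $\sum_{k\ge1}(9^k-2)a_k\le a_0$, and so $0\le\vartheta'(x)\le x\vartheta(x)$ on $[0,1]$. Thus $\vartheta$ increases there, while $\vartheta(x)\sqrt{1-x^2}$ decreases.

Let $F_d(s)=\mathbb Ee^{sH_{11}}$ on $\mathbb O(d)$. Likelihood ratio ordering, applied to the increasing function $|x|\tanh(s_1|x|)$, gives
$$(\log F_n)'(s_1)\le\partial_{s_1}\log\mathcal Z_n(M)\le(\log F_{n-1})'(s_1).$$
Integrating in each coordinate, we get $\prod F_n(s_i)\le\mathcal Z_n(M)\le\prod F_{n-1}(s_i)$. Comparing power series gives $F_{n-1}(s)\le F_n(s\sqrt{n/(n-1)})$.

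Finally, $F_n(s)=\prod_k(1+s^2/z_k^2)$, where the positive zeros of the Bessel function of order $n/2-1$ satisfy $z_k\ge n/3$ for large $n$ and $\sum z_k^{-2}=1/(2n)$. The two bounds on $\log\mathcal Z_n(M)$ therefore differ by $O(\|M\|_F^2/n^2)$. Expanding the logarithm proves (b). ∎

From now on, $\delta=\max(J_1,J_2)/n$.

**Lemma S2.** *Fix $h$, and let each of $S_0,\dots,S_h$ satisfy*
$$\sum_{k,l}S_{kl}^4\lessapprox1,\qquad\|S\|_F^2+\sum_k|S_{k\cdot}|^4+\sum_l|S_{\cdot l}|^4\lessapprox n\delta.$$
*Multiply the rows and columns of each matrix by independent random signs, and put*
$$\mathcal E=f\Big(\sum_aS_a\Big)-\sum_af(S_a)-\sum_{a<b}\langle S_a,S_b\rangle.$$
*Then $\mathbb Ee^{u|\mathcal E|}\to1$ for every fixed $u$.*

*Proof.* Apply Lemma S1(b) and expand each trace into cyclic words in the $S_a$. Constant words cancel. Words with exactly one exceptional letter contribute
$$\sum_{a\ne b}\langle g(S_a),S_b\rangle,\qquad g(S)=\sum_{p\ge2}2pb_pS(S^\top S)^{p-1}.$$
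Since $|g(S)_{kl}|\lesssim n^{-1}\|S\||S_{k\cdot}||S_{\cdot l}|$, we have $\sum g(S)_{kl}^4\lessapprox\delta^4$. Each $\langle g(S_a),S_b\rangle$ is thus a bilinear form in independent signs, with a coefficient matrix of Frobenius norm $\lessapprox\delta$.

Every other word contains two disjoint pairs of adjacent unequal letters. Bound these pairs in Frobenius norm and the other letters in operator norm. Summing the geometric series in $p$ bounds their total contribution by a constant times
$$n^{-1}\sum_{a\ne b}\big(\|S_a^\top S_b\|_F^2+\|S_aS_b^\top\|_F^2\big).$$
Each summand, including the factor $n^{-1}$, is a nonnegative quadratic form in independent signs with trace $\lessapprox\delta$. The Hanson–Wright and Hölder inequalities finish the proof. ∎

### S4 Typical signal matrices

Partition the two bands into cells of lengths comparable to $w_s=J_s^2/n$. For a matrix $M$ on the bands, put $[M]^4=(w_1w_2)^{-1}\sum\|M_{cd}\|_F^4$, summed over pairs of cells.

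For $j,j'$ in cells $c,c'$, we have $\mathcal K_s(j,j')\asymp w_s^{-1}(1+|c-c'|^2)^{-1}$. By Young's convolution inequality, the matrix with entries $\mathcal K_1(j,j')^{1/2}M_{jk}M'_{j'k'}\mathcal K_2(k,k')^{1/2}$ has Frobenius norm $\lesssim[M][M']$. Its part with $|j-j'|>xw_1$ or $|k-k'|>xw_2$ has norm $\lesssim x^{-1/2}[M][M']$.

For $M=\sqrt n\Theta$, Assumption 3.3 gives $[M]\lesssim1$. By Cauchy–Schwarz,
$$\|M\|_F^4\lesssim J_1J_2,\qquad\sum_c\|M_{c\cdot}\|_F^4\lesssim w_1J_2,\qquad\sum_d\|M_{\cdot d}\|_F^4\lesssim w_2J_1.$$
In particular $\|\Theta\|_F\to0$. By Proposition 2.1, *we may give $(U,V)$ its null law under the alternative*, and we do so from now on. Moreover, $|(\Gamma-M)_{jk}|\lesssim n^{-1}\|M\||M_{j\cdot}||M_{\cdot k}|$, so $[\Gamma-M]\lesssim\delta$.

Call the blocks of Proposition 3.4 *inner*, and make every other index an *outer* block of size one. We use $B$ for blocks of $X$ and $C$ for blocks of $Y$. On the band, let $Q_B=\operatorname{diag}\{q(j,t_B)\}$ for inner blocks and $Q_B=I/n$ for outer blocks. Define $Q_C$ likewise, and put
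$$\mathfrak s_{BC}=\|Q_B^{1/2}\Gamma Q_C^{1/2}\|_F.$$

Define $\bar{\mathcal A}$ like $\mathcal A$, with $\Gamma$ in place of $\sqrt n\Theta$ and with kernels $\bar{\mathcal K}(j,j')=\sum_{B\text{ inner}}m\,q(j,t_B)q(j',t_B)$. Cauchy scales add under convolution. Hence $\bar{\mathcal K}\lesssim\mathcal K$, and $\bar{\mathcal K}/\mathcal K\to1$ uniformly on $|j-j'|\le xw$ for each fixed $x$. The preceding bounds give
$$\|\bar{\mathcal A}-\mathcal A\|_F\to0,\qquad\sum_{B,C\text{ inner}}m^2\mathfrak s_{BC}^4=\|\bar{\mathcal A}\|_F^2\lesssim1.\tag{S.4}$$
We also have
$$\mathfrak s_{BC}\asymp\mathfrak s_{B'C'}\quad\text{if }|t_B-t_{B'}|\lesssim w_1\text{ and }|t_C-t_{C'}|\lesssim w_2.\tag{S.5}$$

For inner blocks $B_1,C_1,\dots,B_\ell,C_\ell$, with repetitions allowed and $B_{\ell+1}=B_1$, put
$$c_S=\operatorname{tr}\prod_{i=1}^\ell S_{B_iC_i}S_{B_{i+1}C_i}^\top,\qquad\bar c=\operatorname{tr}\prod_{i=1}^\ell Q_{B_i}\Gamma Q_{C_i}\Gamma^\top,\qquad\hat c=\prod_{i=1}^\ell\mathfrak s_{B_iC_i}\mathfrak s_{B_{i+1}C_i}.$$
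Note that $|\bar c|\le\hat c$. Fix $\epsilon_n\to0$ sufficiently slowly. Call $S$ *typical* if the inner block sizes lie in $(1\pm\epsilon_n)m$ and
$$|m^{-2\ell}c_S-\bar c|\le4^\ell\epsilon_n\hat c\quad\text{for all such sequences of blocks},\tag{S.6}$$
$$\sum_{B\text{ or }C\text{ outer}}\|S_{BC}\|_F^4\lessapprox\delta,\qquad\|S\|_F^2+\sum_B\|S_{B\cdot}\|_F^4+\sum_C\|S_{\cdot C}\|_F^4\lessapprox n\delta.\tag{S.7}$$
Typicality is invariant under orthogonal transformations within blocks. Taking $\ell=1$ gives $\|S_{BC}\|_F\lesssim m\mathfrak s_{BC}$ for inner blocks. So typical matrices satisfy the hypotheses of Lemma S2. By (S.4) and (S.5), they also satisfy $\max S_{kl}^4\lessapprox\delta+1/(w_1w_2)$, which is the bound used in Remark 1.

**Lemma S3.** *If $U$ and $V$ are independent and satisfy (4) and (5) for vectors on the bands, then $U^\top\Gamma V$ is typical w.h.p. If $S,S'$ are typical for the same blocks, the block matrix*
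$$\mathcal B(S,S')=(m^{-1}S_{BC}\otimes S'_{BC})_{B,C\text{ inner}}$$
*satisfies $\operatorname{tr}(\mathcal B^\top\mathcal B)^\ell=\operatorname{tr}(\mathcal A^\top\mathcal A)^\ell+o(1)$ for every fixed $\ell$.*

*Proof.* Restrict the rows of $U,V$ to the bands, and condition on $V$. Put
$$\Pi_i=m^{-1}Q_{B_i}^{-1/2}U_{B_i}U_{B_i}^\top Q_{B_i}^{-1/2},\qquad M_i=m^{-1}Q_{B_i}^{1/2}\Gamma V_{C_i}V_{C_i}^\top\Gamma^\top Q_{B_{i+1}}^{1/2}.$$
Then $m^{-2\ell}c_S=\operatorname{tr}\prod\Pi_iM_i$. By (4) for $V$, the trace norm of $M_i$ is w.h.p. at most $(1+o(1))\mathfrak s_{B_iC_i}\mathfrak s_{B_{i+1}C_i}$.

Insert the singular value decomposition of each $M_i$. Each resulting term is a product of singular values and $\ell$ factors $v^\top\Pi_iu$. The unit vectors $u,v$ come from a family of polynomial size that is independent of $U$. By (4), polarization and a union bound, all these factors equal $v^\top u+o(1)$ w.h.p. Replacing every $\Pi_i$ by $I$, and then repeating the argument for $V$, gives a total error at most $\{(1+\epsilon_n)^{2\ell}-1\}\hat c$. This implies (S.6).

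Applying (4) or (5) to each side in turn gives $\|S_{BC}\|_F\lesssim m\mathfrak s_{BC}$ for all blocks. Since $\sum_{B\text{ inner}}mQ_B\asymp I$, every outer $B'$ satisfies
$$\mathfrak s_{B'C}^2\lesssim n^{-1}\sum_{B\text{ inner}}m\mathfrak s_{BC}^2,$$
and similarly for outer $C'$. Each side has at most $n$ outer blocks and $O(J_s/m)$ inner blocks. Cauchy–Schwarz and (S.4) now give (S.7).

For the last assertion, sum over sequences of inner blocks:
$$\operatorname{tr}(\mathcal B^\top\mathcal B)^\ell=\sum m^{-2\ell}c_Sc_{S'},\qquad\operatorname{tr}(\bar{\mathcal A}^\top\bar{\mathcal A})^\ell=\sum m^{2\ell}\bar c^{\,2},\qquad\sum m^{2\ell}\hat c^{\,2}\le\|\bar{\mathcal A}\|_F^{2\ell}.$$
The claim follows from (S.4) and (S.6). ∎

We use the following consequence of Gaussian integration. If independent random vectors $x,y$ each have moment generating function at most $e^{|u|^2/2}$, then
$$\mathbb Ee^{x^\top\mathcal By}\le\det(I-\mathcal B^\top\mathcal B)^{-1/2}\qquad(\|\mathcal B\|<1),\tag{S.8}$$
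with equality for standard Gaussian vectors. To see this, replace $x$ and then $y$ by Gaussian vectors.

### S5 Proof of Theorem 3.5: attainment

It suffices to work along a subsequence on which
$$\|\mathcal A\|\to\kappa,\qquad\frac{\operatorname{tr}(\mathcal A^\top\mathcal A)^\ell}{2\ell}\to\tau_\ell\quad\text{for every }\ell.$$
Put $\varsigma(t)=\sum\tau_\ell t^{2\ell}$ and $v_\ell=\tau_1+\dots+\tau_\ell$. If $\kappa<1$, then $\sigma_n^2\to\varsigma(1)<\infty$ by dominated convergence. If $\kappa\ge1$, then $\tau_\ell\ge1/(2\ell)$, so both $v_\ell$ and $\sigma_n$ diverge.

**Lemma S4.** *In the full and the truncated model, for each $\ell$ there is a function $T_n$ of $R$ and the empirical eigenvalues that converges in law to $N(0,v_\ell)$ under the null and to $N(v_\ell,v_\ell)$ under the alternative.*

*Proof.* Given inner block sizes $(1+o(1))m$, choose a typical matrix $S^*$ whose outer rows and columns vanish. One exists by Lemma S3: take independent $N(0,Q_B)$ columns in each inner block of $U$, zero columns elsewhere, and similarly for $V$. Define the statistic
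$$\mathcal L_t(R)=\mathbb E_{H,H'}\,\ell_{tHS^*H'^\top}(R),$$
where $H,H'$ are block diagonal with independent Haar blocks.

Let $S_0$ be typical and $t_0\in\{0,1\}$. We claim that, for each $h$ and all sufficiently small fixed $t_1,\dots,t_h$,
$$\int\prod_{a=1}^h\mathcal L_{t_a}(R)\,\ell_{t_0S_0}(R)\,\mathrm dR\longrightarrow\exp\sum_{0\le a<b\le h}\varsigma(t_at_b),\tag{S.9}$$
uniformly in $S_0$ and the block sizes.

The integral equals $\mathbb E\exp\{f(\sum t_aS_a)-\sum f(t_aS_a)\}$, where $S_1,\dots,S_h$ are independent block rotations of $S^*$. By invariance we may rotate $S_0$ independently too. By Lemma S2 and Hölder's inequality, it suffices to study the exponential moments of $\Xi=\sum_{a<b}t_at_b\langle S_a,S_b\rangle$.

Let $H_B^a$ and $H_C^a$ be the rotations used for $S_a$. Put $x_B^{ab}=\sqrt{|B|}\,H_B^{a\top}H_B^b$ and define $y_C^{ab}$ likewise. Then
$$\langle S_a,S_b\rangle=(x^{ab})^\top\mathcal B^{ab}y^{ab},$$
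where $\mathcal B^{ab}$ is the matrix of Lemma S3 for the unrotated signals, with $\sqrt{|B||C|}$ in place of $m$. By Lemma S1(a), (S.8) and Hölder's inequality, $\mathbb Ee^{3|\Xi|}$ is bounded when $t_1,\dots,t_h$ are small.

The vectors $x_B=(x_B^{ab})_{a<b}$ and $y_C$ are independent and centered, with identity covariance and norm $O(m)$. Different pairs $(a,b)$ are uncorrelated by sign symmetry. The variable $\Xi$ is affine in each of these vectors. The expected squared norm of the coefficient of $x_B$ is $\lesssim I_B:=\sum_Cm^2\mathfrak s_{BC}^4$, and its third moment is $\lessapprox I_B^{3/2}$. By (S.4) and (S.5), $\sum I_B\lesssim1$ and $\max I_B\lesssim m/w_1$. The same holds for the $y_C$ with $w_2$.

Replace these vectors one at a time by standard Gaussians. By third-order Taylor expansion, the characteristic function of $\Xi$ changes by $\lessapprox w_1^{-1/2}+w_2^{-1/2}$. After replacement the bilinear forms are independent. The equality case of (S.8), Lemma S3 and uniform integrability give (S.9).

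Now let $g_i\sim N(t_0\tau_i,\tau_i)$ be independent, and put
$$\mathcal L_t^\infty=\exp\sum_i\big(t^{2i}g_i-t^{4i}\tau_i/2\big).$$
The mixed moments of this process are the limits in (S.9). The sum $g_1+\dots+g_\ell$ is a polynomial, not depending on $t_0$, in the first $\ell$ Taylor coefficients of $\mathcal L^\infty$ in $t^2$. As $u\to0$, finite differences at $t^2=0,u,\dots,\ell u$ converge to these coefficients in all moments.

Define $T_n$ by applying the same polynomial to the same finite differences of $\mathcal L_t$. Let $u=u_n\to0$ sufficiently slowly. By (S.9) and a diagonal argument, every moment of $T_n$ converges to the corresponding moment of $N(t_0v_\ell,v_\ell)$, conditionally on a typical $S_0$ and uniformly in it. The true $S$ is typical w.h.p., which proves the lemma. ∎

The law of $T_n$ does not depend on $(\phi,\psi)$. Rejecting above its null quantile, with randomization if needed, gives exact level $\varrho$ and limiting power $\Phi\{\Phi^{-1}(\varrho)+\sqrt{v_\ell}\}$. If $v_\ell=0$, use the constant test. Letting $\ell\to\infty$ proves attainment, and proves the whole theorem when $\kappa\ge1$.

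### S6 Proof of Theorem 3.5: optimality

Suppose $\kappa<1$. Put independent Haar priors on the first $\lfloor8DJ_s\rfloor$ eigenfunctions of each variable, within fixed spans, and fix the other eigenfunctions. The Bayes power bounds the envelope from above.

The later scores are independent of the earlier ones and have the same law under both hypotheses, so they may be discarded. By invariance of the priors, the two Gram matrices of the truncated model are then sufficient. We may also reveal the completed frames. The likelihood ratio is then the average of $\ell_S(R)$ over the law of $(U,V)$ given the empirical eigenvalues.

**The posterior within blocks.** Consider $X$, with the scaling of Section S2. Let $\Lambda$ and $\hat\Lambda$ be the diagonal matrices of population eigenvalues and nonzero empirical eigenvalues. The nonzero columns of $U$ are $\Lambda^{-1/2}W\hat\Lambda^{1/2}$, with $W$ orthogonal. By the Wishart density, the conditional Haar density of $W$ given $\hat\Lambda$ is proportional to
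$$\exp\Big(-\frac n2\sum_k\hat\lambda_kW_k^\top\Lambda^{-1}W_k\Big).\tag{S.10}$$

Condition further on the span of the columns in each block. Write $W_B=W_B^\circ H_B$, where $W_B^\circ$ is a fixed orthonormal basis of that span. The $H_B$ are then independent, with Haar densities proportional to $e^{h_B}$, where
$$h_B(H)=-\frac n2\operatorname{tr}\big\{W_B^{\circ\top}\Lambda^{-1}W_B^\circ\,H(\hat\Lambda_B-\bar\lambda_BI)H^\top\big\}$$
and $\bar\lambda_B$ is the mean empirical eigenvalue in $B$. Call an inner block *bad* if $\|h_B\|_\infty>1/L$, and *good* otherwise.

**Lemma S5.** *W.h.p. over $\hat\Lambda$, the conditional expected number of bad blocks among any $O(w/m)$ consecutive inner blocks is $\lessapprox1$.*

*Proof.* The Haar mean of $h_B$ is zero. Schur orthogonality on traceless symmetric matrices gives $\|h_B\|_\infty\le|B|\|h_B\|_2$. The function $\varphi(t)=\log\int e^{th_B}$ is convex with $\varphi(0)=\varphi'(0)=0$, and the conditional mean of $h_B(H_B)$ is $\varphi'(1)\ge\varphi(1)\ge0$. For a bad block,
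$$\varphi(1)\ge\varphi\{1/(L\|h_B\|_\infty)\}\gtrsim(Lm)^{-2}.$$
It therefore suffices to show that $\sum_B\mathbb E\{h_B(H_B)\mid\hat\Lambda\}\lessapprox1$ over the given blocks.

Put $\mu_k=\mathbb E(W_k^\top\Lambda^{-1}W_k\mid\hat\Lambda)$. Interchanging two columns in (S.10) shows that $\mu_k$ is nondecreasing in $k$. Since $|\hat\lambda_k-\bar\lambda_B|\lesssim m/J$ for $k\in B$,
$$\sum_B\mathbb E\{h_B(H_B)\mid\hat\Lambda\}=-\frac n2\sum_B\sum_{k\in B}(\hat\lambda_k-\bar\lambda_B)\mu_k\lesssim\frac{m^2}{\gamma}(\mu_{\rm last}-\mu_{\rm first}),\tag{S.11}$$
because the oscillations of $\mu_k$ over the blocks telescope.

We have $\sum_i\lambda_iU_{ik}^2=\hat\lambda_k$ and $\sum_iU_{ik}^2=\hat\lambda_kW_k^\top\Lambda^{-1}W_k$. For $k\in B$, (4) and $|\hat\lambda_k-\omega_{t_B}|\lesssim\gamma L$ give, w.h.p.,
$$\big|W_k^\top\Lambda^{-1}W_k-\hat\lambda_k^{-1}\big|\lesssim\sum_i|\lambda_i-\hat\lambda_k|U_{ik}^2\lesssim\frac mn\sum_{i\le8DJ}\frac{|\lambda_i-\omega_{t_B}|+\gamma L}{|\lambda_i-\omega_{t_B}|^2}\lesssim m\gamma L.$$
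The left side is always bounded, so $\mu_k=\hat\lambda_k^{-1}+O(m\gamma L)$ w.h.p. Over the given blocks, $\hat\lambda_k^{-1}$ varies by $O(w/J)=O(\gamma)$. Thus (S.11) is $O(m^3L)$. ∎

**The second moment.** Put $U_B^\circ=\bar\lambda_B^{1/2}\Lambda^{-1/2}W_B^\circ$, keeping the zero columns of $U$, and define $V^\circ$ likewise. Then $U_B=U_B^\circ H_B\Delta_B$, where $\Delta_B$ is diagonal and equals $I+O(m/J)$. Hence $U^\circ,V^\circ$ also satisfy (4) and (5).

Let $\mathcal T$ be the event that $S^\circ=U^{\circ\top}\Gamma V^\circ$ is typical and that
$$\sum_{B,C\text{ inner; }B\text{ or }C\text{ bad}}m^4\mathfrak s_{BC}^4\le1/L.$$
By Lemma S5, (S.4) and (S.5), the conditional mean of this sum is $\lessapprox1/w_1+1/w_2$ w.h.p. So $\mathbb P(\mathcal T)\to1$. The event $\mathcal T$ depends only on the eigenvalues and the block spans.

Let $\mathcal L$ be the average of $\ell_S(R)1_{\mathcal T}$ given the eigenvalues. It differs from the likelihood ratio by $o(1)$ in mean. With a primed copy that is conditionally independent given the eigenvalues,
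$$\mathbb E_0\mathcal L^2=\mathbb E\big[1_{\mathcal T}1_{\mathcal T'}\exp\{f(S+S')-f(S)-f(S')\}\big].$$
Condition on the eigenvalues and the block spans of both copies. With $M_B=H_B\Delta_B^2H_B'^\top$, and $M_C$ defined likewise,
$$\langle S,S'\rangle=\sum_{B,C}\big\langle M_B,\ S_{BC}^\circ M_C(S_{BC}'^\circ)^\top\big\rangle.$$
All the $M_B$ and $M_C$ are independent.

The law of $H_B$ is invariant under column sign changes. So for every block and every matrix $A$, we have $\mathbb Ee^{\langle A,M_B\rangle}\le e^{\|A\|_F^2}$.

If $B$ is good in the first copy, the density of $H_B$ is even and at most $e^{2/L}$. Lemma S1(a) and Bernoulli's inequality give
$$\mathbb Ee^{\langle A,H_BH_B'^\top\rangle}=1+\mathbb E\big(\cosh\langle A,H_BH_B'^\top\rangle-1\big)\le\exp\Big(\frac{e^{2/L}\|A\|_F^2}{2|B|}\Big).$$
By sign symmetry, $M_B-H_BH_B'^\top$ has sub-Gaussian variance proxy $O(m^2/J^2)=o(1/m)$. Square roots of variance proxies are subadditive. Thus $M_B$ has proxy $\pi_B=(1+o(1))/m$ for good blocks, and $\pi_B=2$ for all other blocks.

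On $\mathcal T\cap\mathcal T'$, the matrix $\tilde{\mathcal B}=(\sqrt{\pi_B\pi_C}\,S_{BC}^\circ\otimes S_{BC}'^\circ)$ differs from $\mathcal B(S^\circ,S'^\circ)$, padded with zeros, by $o(1)$ in Frobenius norm. Bad blocks are controlled by the definition of $\mathcal T$, and outer blocks by (S.7). By Lemma S3, $\operatorname{tr}(\tilde{\mathcal B}^\top\tilde{\mathcal B})^\ell\to2\ell\tau_\ell$ uniformly. Since $2\ell\tau_\ell\lesssim\kappa^{2\ell-2}$, this gives $\limsup\|\tilde{\mathcal B}\|\le\kappa$.

For $u>1$ with $u\kappa<1$, (S.8) now bounds the conditional mean of $e^{u\langle S,S'\rangle}$ by $e^{\varsigma(u)}+o(1)$. Apply Hölder's inequality and Lemma S2, and let $u\downarrow1$. We conclude that
$$\limsup\mathbb E_0\mathcal L^2\le e^{\varsigma(1)}.\tag{S.12}$$

**Conclusion.** Take $T_n$ from Lemma S4 in the truncated model. Let $(\mathcal L_\infty,T)$ be a subsequential weak limit of $(\mathcal L,T_n)$ under the null. By (S.12), $\mathcal L$ is uniformly integrable. The limit law of $T_n$ under the alternative therefore forces $\mathbb E(\mathcal L_\infty\mid T)=e^{T-v_\ell/2}$. Hence
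$$\mathbb E\big(\mathcal L_\infty-e^{T-v_\ell/2}\big)^2\le e^{\varsigma(1)}-e^{v_\ell}.$$
By the Neyman–Pearson lemma, the limiting power of any level-$\varrho$ test is at most
$$\Phi\{\Phi^{-1}(\varrho)+\sqrt{v_\ell}\}+\big(e^{\varsigma(1)}-e^{v_\ell}\big)^{1/2}.$$
Letting $\ell\to\infty$ completes the proof. ∎

### S7 Proofs of Corollary 3.6 and Theorem 3.7

*Proof of Corollary 3.6.* In case 1, $\mathcal K_s(j,j)=\alpha_s^2n/(2\pi^2j^2)$, so the only nonzero entry of $\mathcal A$ is $r^2/r_{jk}^2$.

In case 2, $\mathcal A$ is diagonal with entries $nr^2\mathcal K(j,j')$. Thus $\|\mathcal A\|\to0$, and
$$\sigma_n^2\sim\tfrac12\|\mathcal A\|_F^2\sim\frac{n^2r^4}2\sum_{j=J}^{2J}\frac1{4\pi w(j)}\sim\frac{\alpha^2n^3r^4}{16\pi^2J}.\qquad∎$$

*Proof of Theorem 3.7.* Fix windows of sizes $d_1\le d_2$; the other order is symmetric. For fixed $\varepsilon$ we have $t\asymp\sqrt{d_1}\gg L^2$ and $d_2=o(n)$.

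**Size.** The selected rows of a Haar matrix have the law of $(G_0G_0^\top)^{-1/2}G_0$, where $G_0$ is a standard Gaussian $d_1\times n$ matrix. Let $G$ consist of the selected columns of $G_0$. The usual bounds on Gaussian singular values give $\|T-G\|\lesssim\sqrt{d_1d_2/n}=o(t)$ w.h.p.

Consider
$$\max_{|u|=|v|=1}\Big\{u^\top Gv-(\operatorname{tr}P_1\cdot u^\top P_1^{-1}u)^{1/2}-(\operatorname{tr}P_2\cdot v^\top P_2^{-1}v)^{1/2}\Big\}.$$
The Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007, Theorem 2.2.3) lets us replace $u^\top Gv$ by $g_1^\top u+g_2^\top v$, with standard Gaussian $g_s$. The expected maximum is thus at most
$$\sum_s\|P_s^{-1}\|^{1/2}\,\mathbb E\big\{(g_s^\top P_sg_s)^{1/2}-(\operatorname{tr}P_s)^{1/2}\big\}_+=O(1).$$
By Gaussian concentration the maximum is at most $L$ w.h.p. Homogeneity and $2ab\le a^2+b^2$ then give $\mathcal H_L(G)\succeq0$. So $\mathcal H_t(T)\succeq0$ w.h.p. A union bound over at most $n^4$ pairs of windows proves the size claim.

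**Reduction of the alternative.** Condition on $(U,V)$. Take $h_1=\lfloor w_1(j)\rfloor$, and center the first window in the block whose $t_B$ is closest to $j$. Choose the second window likewise. Let $x,y$ be the normalized $j$th row of $U$ and $k$th row of $V$. The norms of these rows tend to one.

Given $\hat r=x^\top Ry=(1+o_P(1))r$, the matrix $R$ is Haar distributed subject to that constraint. It can be generated from an independent Haar matrix $R_0$ by rotating in the plane of $x$ and $R_0y$ through the angle $\arcsin\hat r-\arcsin(x^\top R_0y)$. Consequently
$$R-R_0=(x,\ R_0y)\begin{pmatrix}(1+o_P(1))r&O_P(r^2)\\O_P(r^2)&O_P(r)\end{pmatrix}(y,\ R_0^\top x)^\top.$$
On the windows, $R_0y$ and $R_0^\top x$ have norms $O_P(\sqrt{d_s/n})$. Also $r^2\asymp\sqrt{d_1d_2}/n$. Restricting $x,y$ to the windows from now on, we obtain
$$\|T-G-\sqrt n\,r\,xy^\top\|=o_P(t),$$
with $G$ standard Gaussian. It suffices to show that $\mathcal H_{2t}(G+\sqrt n\,r\,xy^\top)$ has a negative eigenvalue.

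**Power.** Let $\mathcal G=\mathcal H_{2t}(G)^{-1}$, with diagonal blocks $\mathcal G_1,\mathcal G_2$ and off-diagonal block $\mathcal G_{12}$. W.h.p. $0\prec\mathcal G\preceq I/t$. Since $\mathcal G-\mathcal H_{2t}(0)^{-1}$ has rank at most $2d_1$, we have $\|\mathcal G\|_F=O(1)$. These bounds also hold after deleting one index, and deletion changes the block traces by at most $1/t$.

Let $p_i$ be the diagonal entries of $P_1$. The Schur complement formula and the Hanson–Wright inequality give
$$1/(\mathcal G_1)_{ii}=p_i^{-1}+2t+\operatorname{tr}P_2-\operatorname{tr}\mathcal G_2+O(L^2).$$
With $\Delta_s=(\operatorname{tr}P_s-\operatorname{tr}\mathcal G_s)_+$, this implies $(\mathcal G_1)_{ii}\ge p_i-p_i^2(3t+\Delta_2)$. Summing gives $\Delta_1\le(1-\varepsilon)^2(3t+\Delta_2)$, and the same holds with the indices exchanged. Hence $\Delta_s\le3t/\varepsilon$. Since $p_i\le h_1^{-1/2}$,
$$(\mathcal G_1)_{ii}\ge(1-6\varepsilon)p_i.$$

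By (4), $\sum_ix_i^2p_i\ge(1-2\varepsilon)\mathcal K_1(j,j)^{1/2}$ for small $\varepsilon$ and large $n$, and $\max x_i^2\lessapprox1/d_1$. The corresponding bounds hold for $y$.

The law of $G$ is invariant under row and column sign changes. So the off-diagonal part of $x^\top\mathcal G_1x$ is $O_P(\|x\|_\infty^2\|\mathcal G\|_F)=o_P(d_1^{-1/2})$, and similarly for $y$. For the same reason, $x^\top\mathcal G_{12}y=o_P\{(d_1d_2)^{-1/4}\}$. Therefore
$$\sqrt n\,r\Big\{(x^\top\mathcal G_1x\cdot y^\top\mathcal G_2y)^{1/2}+x^\top\mathcal G_{12}y\Big\}\ge(1-8\varepsilon)\frac r{r_{jk}}-o_P(1).$$
The left side is the largest eigenvalue of
$$\sqrt n\,r\,\mathcal G^{1/2}\begin{pmatrix}0&xy^\top\\yx^\top&0\end{pmatrix}\mathcal G^{1/2}.$$
With $c_*=10$ and $\varepsilon$ small, it exceeds one with probability tending to one. This gives the required negative eigenvalue. ∎
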